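# A fourth-root barrier for regression adjustment under full-sample guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorrelation and cross-fitting allow regression adjustment to match an oracle when the outcome model is estimated consistently from a subsample of each arm. We ask what is possible when accuracy is guaranteed only for the fit that uses the whole arm. For Bernoulli trials with a fixed treatment probability, we construct a finite class of bounded outcomes on which a least-squares fit has error $O(n^{-1/4})$ and the oracle has no error. Yet no estimator reduces the worst-case mean-squared error of the difference in means by more than an arbitrarily small, prescribed fraction. The exponent is sharp: an estimator with two fits matches the oracle whenever the full-sample error is $o_{\mathbb P}(n^{-1/4})$. Under complete randomization the threshold is $n^{-1/2}$. Convexity removes the barrier in Bernoulli trials. If the outcomes range over a known compact convex subset of $[-1,1]^n$, and the oracle's target is a linear contraction of the outcome vector, then uniform consistency at any rate suffices. The proof of this last result is non-constructive and uses the slicing theorem for convex bodies.

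## 1 Introduction

Regression adjustment uses predictions of the outcomes to reduce the variance of a treatment effect estimate. Its natural benchmark is an oracle that knows the function being estimated. The standard procedure uses each outcome twice, and design-based analyses for general function classes control the resulting bias through entropy conditions [GB21]. These conditions go with estimation rates faster than $n^{-1/4}$. Su, Mou, Ding and Wainwright [SMDW23] removed this requirement: their decorrelated estimator matches the oracle under consistency alone.

The fit that they assume to be consistent is trained on a random subsample. To reach the oracle variance, this subsample must be a vanishing fraction of the arm. For i.i.d. data from a fixed distribution the distinction is immaterial. In the design-based setting, however, the population and the model change with $n$, and a model can be learnable from the whole arm but from no smaller fixed fraction of it (Section 4.2). The natural strengthening of their result is therefore the following.

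> If the outcome model can be estimated consistently from the whole treatment arm, must some estimator match the oracle?

We show that the answer is no, determine the rate that is needed, and identify a broad setting in which the answer is yes.

- **A counterexample.** There is a known, well-specified, finite class on which a least-squares fit has error $O(n^{-1/4})$, while the unadjusted difference in means is nearly minimax among all estimators (Theorem 1).
- **The exact threshold.** A full-sample error of $o_{\mathbb P}(n^{-1/4})$ always suffices in Bernoulli trials, without entropy or stability conditions (Proposition 1). Under complete randomization the threshold moves to $n^{-1/2}$.
- **Convex models.** In Bernoulli trials, no rate is needed when the outcomes range over a convex subset of $[-1,1]^n$ and the target is a linear contraction of the outcomes (Theorem 2).

Section 2 gives the set-up, Section 3 the main results, and Section 4 some consequences. The proofs are in Section 5, with auxiliary lemmas in the appendices. Section 6 discusses what remains open.

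**Connection to earlier work.** Cross-fitting has been developed for super-population experiments [WDTT16], for design-based experiments [LSLD25], and for surveys [DH26]. These results also assume accuracy of fits trained on part of the data. Structure-agnostic lower bounds [BKW23, Gu26] treat problems in which a second-order remainder is unavoidable, for example because the treatment mechanism is unknown. Here the mechanism is known, and an independent consistent fit would suffice. Lower bounds for cross-validation [NUW25] and for black-box tests of algorithm performance [LB24] concern a restricted family of procedures. Ours applies to every estimator, with the model fully known. Tools borrowed from elsewhere are credited where they are used.

**Notation.** For $y\in\mathbb R^n$, write $\bar y$ for its mean, $\|y\|$ for its Euclidean norm, and $\|y\|_n^2=\|y\|^2/n$. Its restriction to $R\subseteq[n]$ is $y_R$. The all-ones vector is $\mathbf 1$, and $\zeta$ is a standard normal variable. A Bernoulli($p$) subset contains each unit independently with probability $p$.

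## 2 Problem set-up and a two-fit estimator

### 2.1 Problem set-up

Fix $\pi\in(0,1)$ and put $q=1-\pi$. The treated set $S$ is a Bernoulli($\pi$) subset of $[n]$, with indicators $T_i$. We study one arm, with deterministic outcomes $y=y(1)$ and estimand $\tau^*=\bar y$. Upper bounds extend to the average treatment effect by treating the arms separately. Lower bounds extend by taking $y(0)=0$.

Covariates are fixed and known, so we identify functions with vectors in $\mathbb R^n$. Define
$$
\hat\tau(f)=\frac1n\sum_{i=1}^n\Big\{f_i+\frac{T_i}{\pi}(y_i-f_i)\Big\}.
$$
Following [SMDW23], the difference in means is $\hat\tau_{\rm DIM}=\hat\tau(0)$, and the oracle for a target $f^*$ is $\hat\tau_{\rm or}=\hat\tau(f^*)$. An estimator is any function of $(S,y_S)$, possibly randomized. It *matches the oracle* if $\sqrt n(\hat\tau-\hat\tau_{\rm or})\to0$ in probability.

A *learner* maps $(R,y_R)$ to a vector $\hat f_R\in\mathbb R^n$, for each $R\subseteq[n]$. A *least-squares learner over $\mathcal F$* returns a minimizer of $\sum_{i\in R}(f_i-y_i)^2$ over $f\in\mathcal F$, with a specified rule for breaking ties. A *full-sample guarantee* is a bound such as
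$$
\mathbb E\|\hat f_S-f^*\|_n^2\le\varepsilon^2. \tag{1}
$$

When we refer to complete randomization, $S$ is uniform among sets of size $m=\lfloor\pi n\rfloor$, and $m/n$ replaces $\pi$ in $\hat\tau(f)$. Otherwise the design is Bernoulli.

### 2.2 A two-fit estimator

The auxiliary randomization of [SMDW23] writes $S=R\cup M$. Here $R$ and $M$ are independent Bernoulli subsets whose rates satisfy $(1-\pi_R)(1-\pi_M)=q$. Let $M_i$ be the indicator of $i\in M$. We use this decomposition to correct the standard adjusted estimator:
$$
\hat\tau_2=\hat\tau(\hat f_S)+\frac1n\sum_{i=1}^n\Big(\frac{M_i}{\pi_M}-1\Big)(\hat f_{S,i}-\hat f_{R,i}).
$$
The decorrelated estimator needs $R$ to be small. In contrast, we take $M$ to be small, so that $R$ is nearly the whole arm.

## 3 Main results

### 3.1 A lower bound for all estimators

In our example, $y$ belongs to the class $\mathcal F$. Its projection onto $\mathcal F$ is $f^*=y$, so $\hat\tau_{\rm or}=\tau^*$.

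**Theorem 1.** *Fix $\eta\in(0,1)$. There are positive constants $C,\sigma,n_0$, depending only on $(\pi,\eta)$, with the following property. For every $n\ge n_0$ there are a finite class $\mathcal F\subset[-1,1]^n$, a least-squares learner over $\mathcal F$, and a distribution $\mu$ on $\mathcal F$ such that:*

*(a) For every $y\in\mathcal F$, we have $\mathbb E\|\hat f_S-y\|_n^2\le Cn^{-1/2}$.*

*(b) For every $y\in\mathcal F$, we have $n\,\mathbb E(\hat\tau_{\rm DIM}-\tau^*)^2\le(1+\eta)\sigma^2$.*

*(c) When $y\sim\mu$, every estimator satisfies $n\,\mathbb E(\hat\tau-\tau^*)^2\ge(1-\eta)\sigma^2$ and*
$$
\mathbb P\big(\sqrt n\,|\hat\tau-\tau^*|\ge t\sigma\big)\ge\mathbb P(|\zeta|\ge t)-\eta\qquad\text{for all }t\ge0.
$$

*Under complete randomization, the same statements hold with $Cn^{-1}$ in part (a).*

The proof is in Section 5.1.

Thus the unobserved outcomes can be predicted with vanishing error, and this is of almost no use in estimating their mean. The prediction error lies close to a subspace of dimension $O(\sqrt n)$. That subspace moves with $S$, and it nearly contains the indicator of the untreated units. Its low dimension makes the learner accurate, while its position hides a common shift of the unobserved outcomes.

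The vanishing oracle variance is inessential. Add any fixed control outcomes, with control target zero. The control part of the oracle is then observable, so the bound on the distance to the oracle is unchanged, while the oracle variance can be kept away from zero.

### 3.2 A matching upper bound

**Proposition 1.** *Let $n>\pi^{-2}$ and $\pi_M=n^{-1/2}$. For every population, target and learner, $\hat\tau_2$ is unbiased for $\tau^*$. If $\mathbb P(\|\hat f_S-f^*\|_n>\varepsilon)\le\delta$, then for all $t>0$,*
$$
\mathbb P\big(\sqrt n\,|\hat\tau_2-\hat\tau_{\rm or}|>2t\,n^{1/4}\varepsilon\big)\le\delta+e^{1/(2\pi q)}\sqrt\delta+\frac{2}{\pi t^2}.
$$

The proof is in Section 5.2.

The size of a Bernoulli arm fluctuates by order $\sqrt n$. A full-sample guarantee therefore survives the removal of that many units, and these can serve as a holdout. Theorem 1 shows that in general nothing more can be extracted from the guarantee.

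### 3.3 Convex models

Let $\mathcal Y\subseteq[-1,1]^n$ be a known compact convex set of possible outcome vectors. Let the target be $f^*=Hy$, where $H$ is a known $n\times n$ matrix with operator norm at most one.

**Theorem 2.** *There are constants $C,\varepsilon_0>0$, depending only on $\pi$, with the following property. Suppose that a measurable learner satisfies (1) for all $y\in\mathcal Y$, with $0<\varepsilon\le\varepsilon_0$. Then there is an estimator, unbiased on $\mathcal Y$, such that*
$$
\sup_{y\in\mathcal Y}\ n\,\mathbb E(\hat\tau-\hat\tau_{\rm or})^2\le\frac{C}{\log\log\log(1/\varepsilon)}.
$$

The proof is in Section 5.3.

The bound does not involve $n$ or the complexity of $\mathcal Y$, and it tends to zero with $\varepsilon$. By Theorem 1, no bound with these properties holds without convexity, even for $H=I$.

## 4 Some consequences

### 4.1 The rate required by each design

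**Corollary 1.** *Let $\varepsilon_n\in(0,1]$. Put $a_n=n^{1/4}$ for Bernoulli trials and $a_n=n^{1/2}$ for complete randomization.*

*(a) Given a learner, there is an estimator such that $\|\hat f_S-f^*\|_n=O_{\mathbb P}(\varepsilon_n)$ implies $\sqrt n(\hat\tau-\hat\tau_{\rm or})=O_{\mathbb P}(a_n\varepsilon_n)$.*

*(b) For all large $n$, there is a finite class $\mathcal F\subset[-1,1]^n$ on which a least-squares learner satisfies (1) with $f^*=y$ and $\varepsilon=\varepsilon_n$, while every estimator has*
$$
\max_{y\in\mathcal F}\mathbb P\big(\sqrt n\,|\hat\tau-\hat\tau_{\rm or}|\ge c\min\{1,a_n\varepsilon_n\}\big)\ge\tfrac12 .
$$
*Here $c>0$ depends only on $\pi$.*

The proof is in Appendix C. A full-sample guarantee at rate $\varepsilon_n$ therefore ensures that the oracle can be matched if and only if $a_n\varepsilon_n\to0$.

### 4.2 Linear and convex regression

Theorem 2 covers ordinary least squares and ridge targets over any compact convex set of bounded populations, with no condition on dimension or leverage. With $H=I$, it covers well-specified convex classes.

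Its hypothesis is strictly weaker than consistency on a subsample. Take $D=\lfloor\pi n-n^{2/3}\rfloor$ covariates, such that any $D$ rows of the design matrix are linearly independent. Let $\mathcal Y$ be the intersection of their span with $[-1,1]^n$. Interpolation recovers $y$ whenever $|S|\ge D$, an event whose probability tends to one. Yet for each fixed $p<\pi$, no measurable learner is uniformly consistent on $\mathcal Y$ from a Bernoulli($p$) sample. We verify this in Appendix C.

## 5 Proofs

### 5.1 Proof of Theorem 1

The construction rests on the following family of subspaces. Write $P_R$ for the orthogonal projection onto $U_R$.

**Lemma 1.** *For each $\gamma\in(0,1)$ and all large $n$, there are subspaces $U_R\subseteq\mathbb R^n$, indexed by $R\subseteq[n]$, such that:*

*(i) Every vector in $U_R$ vanishes on $R$, and $U_R\supseteq U_{R'}$ whenever $R\subseteq R'$.*

*(ii) The mean dimension $d=\mathbb E\dim U_S$ is at most $C_{\pi,\gamma}\sqrt n$.*

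*(iii) With probability at least $1-\gamma$, we have $\|P_S\mathbf 1\|^2\ge(1-\gamma)qn$.*

*Under complete randomization, such a family exists with $d=1$.*

The lemma is proved in Appendix A. Fix a small $\gamma$, to be chosen in terms of $(\pi,\eta)$, and take $n$ large.

**A Gaussian experiment.** Let $g$ be a centered Gaussian vector, independent of $S$, with precision matrix
$$
I-(1-\gamma)\mathbf 1\mathbf 1^\top/n.
$$
Its covariance has eigenvalue $1/\gamma$ along $\mathbf 1$ and eigenvalue one on $\mathbf 1^\perp$. Put $W_R=(I-P_R)g$, and suppose for now that we observe $\mathcal O=(S,W_S)$.

Given $\mathcal O$, the vector $g$ is Gaussian on $W_S+U_S$. Its precision on $U_S$ is $I-(1-\gamma)bb^\top/n$, where $b=P_S\mathbf 1$. Hence its conditional covariance is at most $I/\gamma$, and
$$
\operatorname{var}(\sqrt n\,\bar g\mid\mathcal O)=\frac{\|b\|^2/n}{1-(1-\gamma)\|b\|^2/n}.
$$
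By Lemma 1(iii), with probability at least $1-\gamma$ this variance is at least
$$
v=\frac{(1-\gamma)q}{1-(1-\gamma)^2q}.
$$
Note that $v\to\omega:=q/\pi$ as $\gamma\to0$.

**Truncation.** Let $\psi$ clip each coordinate to $[-B,B]$. Since $\operatorname{var}(g_i)\le2$ for large $n$, we can choose an integer $B=B(\gamma)$ with $\mathbb P(|g_i|>B)\le\gamma^4$. Put $\rho=\sqrt n\,(\bar g-\overline{\psi(g)})$. The Gaussian Poincaré inequality, applied conditionally, gives
$$
\mathbb E\operatorname{var}(\rho\mid\mathcal O)\le\gamma^{-1}\mathbb E\|\nabla\rho\|^2\le\gamma^3.
$$
Thus $|\rho-\mathbb E[\rho\mid\mathcal O]|\le\gamma$ with probability at least $1-\gamma$.

Let $X$ be any randomized function of $\mathcal O$, and write
$$
\sqrt n\big(X-\overline{\psi(g)}\big)=\big(\sqrt nX+\mathbb E[\rho\mid\mathcal O]-\sqrt n\,\bar g\big)+\big(\rho-\mathbb E[\rho\mid\mathcal O]\big).
$$
Among intervals of a given length, a Gaussian law gives most mass to the one centered at its mean. Applying this conditionally to the first term yields
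$$
\mathbb P\big(\sqrt n\,|X-\overline{\psi(g)}|\ge s\big)\ge\mathbb P(\sqrt v\,|\zeta|\ge s+\gamma)-2\gamma\qquad(s\ge0). \tag{2}
$$

**Encoding the experiment in the outcomes.** We now arrange that $y_S$ reveals a rounded version of $\psi(W_S)$, and nothing about $g$ beyond $W_S$. We use additive secret sharing [BL88], and store the shares in low-order digits, a device familiar from real-valued learning theory [BLW96].

Let $\operatorname{rd}(x)=\lfloor nx\rfloor/n$, applied coordinatewise, and put $V_R=\operatorname{rd}(\psi(W_R))$. These vectors lie in a finite grid, which we identify with a cyclic group. Given $g$, and independently for each nonempty $R$, draw group elements $(s_{R,i})_{i\in R}$ uniformly subject to
$$
\sum_{i\in R}s_{R,i}=V_R.
$$
Any proper subcollection of these shares is uniform, whatever the value of $V_R$.

The list $s_i=(s_{R,i})_{R\ni i}$ takes finitely many values. Fix an injection $\iota_i$ of these values into $[0,1/n)$, and set
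$$
y_i=\operatorname{rd}(\psi(g_i))+\iota_i(s_i).
$$
Then $|y_i-\psi(g_i)|\le1/n$. Moreover, $y_i$ determines $s_i$, so $y_R$ determines $V_R$.

The conditional law of $y_S$ given $(g,S)$ depends only on $\mathcal O$, for three reasons:

- For $i\in S$, we have $g_i=(W_S)_i$, because vectors in $U_S$ vanish on $S$.
- For $R\subseteq S$, we have $W_R=(I-P_R)W_S$, because $U_S\subseteq U_R$.
- For $R\not\subseteq S$, the observed shares of $V_R$ are uniform.

Every estimator based on $(S,y_S)$ is therefore a randomized function of $\mathcal O$, and obeys (2).

**The class and the learner.** Define
$$
\mathcal G=\big\{g:\ \mathbb E_S\|P_Sg\|^2\le d/\gamma^2,\ \ \|g\|_n^2\le1+\gamma\big\}.
$$
Since $\mathbb E\|P_Sg\|^2\le d/\gamma$, Markov's inequality and the law of large numbers give $\mathbb P(g\notin\mathcal G)\le2\gamma$ for large $n$. Let $\mathcal F$ be the finite set of vectors $y$ that can arise from some $g\in\mathcal G$. Let $\mu$ be the law of $y$ given $g\in\mathcal G$.

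The learner decodes $V_R$ and returns a least-squares solution over $\mathcal F$ that is closest to $V_R$. If decoding is impossible, it breaks ties arbitrarily. Take $y\in\mathcal F$, arising from $g\in\mathcal G$. Since $y$ is itself a least-squares solution, for nonempty $R$ we have
$$
\|\hat f_R-y\|_n\le2\|V_R-y\|_n\le2\|P_Rg\|_n+4/n.
$$
Consequently,
$$
\mathbb E\|\hat f_S-y\|_n^2\le\frac{8d}{\gamma^2n}+\frac{32}{n^2}+4(B+1)^2\,\mathbb P(S=\emptyset).
$$
Together with Lemma 1, this proves (a) for both designs.

**The risk bounds.** In a Bernoulli trial, $n\,\mathbb E(\hat\tau_{\rm DIM}-\tau^*)^2=\omega\|y\|_n^2$. Under complete randomization it is at most $\frac{n-m}{m}\frac n{n-1}\|y\|_n^2$. Since $\|y\|_n\le\sqrt{1+\gamma}+1/n$ on $\mathcal F$, part (b) holds with $\sigma^2=\omega$, for small $\gamma$ and large $n$.

Next, $\sqrt n\,|\bar y-\overline{\psi(g)}|\le\gamma$ for large $n$. Conditioning on $\mathcal G$ lowers any probability by at most $2\gamma$. So (2) gives, under $\mu$,
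$$
\mathbb P\big(\sqrt n\,|\hat\tau-\tau^*|\ge t\sqrt\omega\big)\ge\mathbb P\big(\sqrt v\,|\zeta|\ge t\sqrt\omega+2\gamma\big)-4\gamma.
$$
As $\gamma\to0$, the right side converges to $\mathbb P(|\zeta|\ge t)$ uniformly in $t\ge0$. This proves the tail bound in (c). Integrating its positive part against $2t\,dt$ and applying Fatou's lemma proves the mean-squared bound for small $\gamma$.

Finally, divide all outcomes by $B+1$. This places $\mathcal F$ in $[-1,1]^n$ and gives $\sigma=\sqrt\omega/(B+1)$. ∎

### 5.2 Proof of Proposition 1

Put $e=\hat f_S-f^*$ and $e'=\hat f_R-f^*$. Direct expansion gives $\hat\tau_2-\hat\tau_{\rm or}=E_1-E_2$, where
$$
E_1=\frac1n\sum_ie_i\Big(\frac{M_i}{\pi_M}-\frac{T_i}\pi\Big),\qquad E_2=\frac1n\sum_ie_i'\Big(\frac{M_i}{\pi_M}-1\Big).
$$
Given $S$, the $M_i$ are independent with means $T_i\pi_M/\pi$. Given $R$, they are independent with mean $\pi_M$. Both terms therefore have mean zero, which proves unbiasedness. Also,
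$$
n\,\mathbb E[E_1^2\mid S]\le\frac{\|e\|_n^2}{\pi\pi_M},\qquad n\,\mathbb E[E_2^2\mid R]\le\frac{\|e'\|_n^2}{\pi_M}. \tag{3}
$$

We have $0\le\pi-\pi_R\le n^{-1/2}$. The likelihood ratio of the law of $R$ to that of $S$ thus has second moment
$$
\Big(1+\frac{(\pi-\pi_R)^2}{\pi q}\Big)^n\le e^{1/(\pi q)}.
$$
By Cauchy–Schwarz, $\mathbb P(\|e'\|_n>\varepsilon)\le e^{1/(2\pi q)}\sqrt\delta$. Now apply Chebyshev's inequality with (3), on the events $\|e\|_n\le\varepsilon$ and $\|e'\|_n\le\varepsilon$ respectively. A union bound completes the proof. ∎

### 5.3 Proof of Theorem 2

In this proof, $c$ and $C$ are positive constants that depend only on $\pi$. The main step shows that a convex model loses accuracy gradually as data are removed. Let $C_0$ be the universal constant in Lemma 3 below, and set
$$
\gamma=C_0/\log(1/\varepsilon).
$$

**Lemma 2.** *Under the conditions of Theorem 2, for each $h\in[\sqrt\gamma,\pi/4]$ there is a learner that, on a Bernoulli($\pi-h$) subset $R$, satisfies*
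$$
\sup_{y\in\mathcal Y}\mathbb E\|\hat f_R-Hy\|_n^2\le Ch\log(1/h).
$$

With a single holdout of rate $h$, this gives only a bound of order $\log(1/h)$ on the rescaled error. We combine holdouts at many scales. Sequential estimators of this type go back to Des Raj [Raj56], and Rao–Blackwellization over splits appears in [SZ21].

Let $u_i$ be independent uniform variables on $[0,1]$, with $S=\{i:u_i\le\pi\}$. Define
$$
h_j=\pi2^{-j-1},\quad p_j=\pi-h_j,\quad R_j=\{i:u_i\le p_j\},\quad\beta_j=\frac{p_{j+1}-p_j}{1-p_j}\ge\frac{h_j}2.
$$
Let $J$ be the largest index with $h_J\ge\sqrt\gamma$, so that $J\ge c\log\log(1/\varepsilon)$. For $1\le j\le J$, let $\hat f^j$ be the learner of Lemma 2 applied to $R_j$. For $z\in\mathbb R^n$, put
$$
X_j(z)=\frac1n\sum_{i\notin R_j}z_i\Big(\frac{1\{i\in R_{j+1}\}}{\beta_j}-1\Big).
$$
The quantity
$$
\hat\tau^j=\frac1n\Big\{\sum_{i\in R_j}y_i+\sum_{i\notin R_j}\hat f_i^j+\frac1{\beta_j}\sum_{i\in R_{j+1}\setminus R_j}(y_i-\hat f_i^j)\Big\}=\tau^*+X_j(y-\hat f^j)
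$$
uses only treated outcomes. Take weights $w_j\propto1/j$ that sum to one, and define $\hat\tau=\mathbb E[\sum_jw_j\hat\tau^j\mid S]$.

The coefficient of $z_i$ in $nX_j(z)$ is a function of $u_i$. It has mean zero and equals $-1$ when $T_i=0$. Its conditional mean given $S$ is therefore $T_i/\pi-1$. It follows that $\tau^*+\mathbb E[X_j(y-f^*)\mid S]=\hat\tau_{\rm or}$, and hence
$$
\hat\tau-\hat\tau_{\rm or}=\mathbb E\Big[\sum_jw_jX_j(f^*-\hat f^j)\,\Big|\,S\Big].
$$

Given $R_1,\dots,R_j$, the units outside $R_j$ enter $R_{j+1}$ independently with probability $\beta_j$. The summands are thus martingale differences, so $\hat\tau$ is unbiased. By Lemma 2,
$$
n\,\mathbb EX_j(f^*-\hat f^j)^2\le Ch_j\log(1/h_j)/\beta_j\le Cj.
$$
Jensen's inequality now gives
$$
n\,\mathbb E(\hat\tau-\hat\tau_{\rm or})^2\le C\sum_jw_j^2j=\frac C{\sum_{j\le J}1/j}\le\frac C{\log\log\log(1/\varepsilon)}.
$$
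It remains to prove Lemma 2.

#### 5.3.1 Proof of Lemma 2

For a covariance matrix $K$, let $K_{|R}$ be the residual covariance after best linear prediction from the coordinates in $R$:
$$
w^\top K_{|R}w=\min_{a:\ \operatorname{supp}(a)\subseteq R}(w-a)^\top K(w-a).
$$
This is homogeneous and increasing in $K$. If $R\subseteq S$, then $K_{|R}-K_{|S}$ is positive semidefinite, with rank at most $|S\setminus R|$.

We may assume that $\mathcal Y$ is not a single point. Let $\xi$ be uniform on $\mathcal Y$ within its affine hull, with covariance $\Sigma$. For a fixed set $S$, put $\Gamma_S=\mathbb E\operatorname{cov}(\xi\mid\xi_S)$. Averaging (1) over $y=\xi$ gives
$$
\mathbb E_S\operatorname{tr}(H\Gamma_SH^\top)\le n\varepsilon^2. \tag{4}
$$

We need two facts, both proved in Appendix B. The first compares linear with nonlinear prediction on a convex body. The second says that random sampling leaves few directions of large variance.

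**Lemma 3.** *There is a universal constant $C_0>0$ such that, for every $S$ and $\gamma>0$, we have $\Sigma_{|S}\preceq e^{C_0/\gamma}\Gamma_S+\Xi$ for some $\Xi\succeq0$ of rank at most $\gamma n$.*

**Lemma 4.** *Let $K\succeq0$ have diagonal entries at most one, and let $R$ be a Bernoulli($p$) subset with $p\ge\pi/2$. For $\lambda\ge1$, we have $\mathbb E\operatorname{tr}(K_{|R}-\lambda I)_+\le Cne^{-c\lambda}$.*

**Adding side information.** Let $y$ follow any finitely supported prior on $\mathcal Y$, independently of $\xi$, and put $Z=y+\xi/\gamma$. By convexity, $Z\in(1+1/\gamma)\mathcal Y$. Given $y$, it is uniform on a translate of $\mathcal Y/\gamma$. Comparing volumes bounds the mutual information:
$$
I(y;Z)\le\dim(\mathcal Y)\log(1+\gamma)\le\gamma n. \tag{5}
$$
Let $K$ be the covariance of $y-\mathbb E[y\mid Z]$. Then $K_{ii}\le1$. Also $K\preceq\Sigma/\gamma^2$, since $Z-\mathbb E\xi/\gamma$ estimates $y$ with that error covariance.

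For an independent Bernoulli($p$) subset $R$, define the Bayes risks
$$
x(p)=\mathbb E\|Hy-\mathbb E[Hy\mid R,y_R]\|_n^2,\qquad x_Z(p)=\mathbb E\|Hy-\mathbb E[Hy\mid R,y_R,Z]\|_n^2.
$$
Both are nonincreasing in $p$. Predicting $y-\mathbb E[y\mid Z]$ linearly from its coordinates in $R$ shows that
$$
n\,x_Z(p)\le\mathbb E\operatorname{tr}(HK_{|R}H^\top).
$$

**The risk with side information.** Take $p=\pi-h$ with $\gamma\le h\le\pi/2$, and couple the samples so that $R\subseteq S$. By Lemma 3 and the choice of $\gamma$,
$$
HK_{|R}H^\top\preceq\frac1{\gamma^2\varepsilon}H\Gamma_SH^\top+\Xi',
$$
where $\Xi'\succeq0$ has rank at most $\gamma n+|S\setminus R|$. Let $\Pi$ project onto the range of $\Xi'$. Then
$$
\operatorname{tr}\big((I-\Pi)HK_{|R}H^\top\big)\le\frac{\operatorname{tr}(H\Gamma_SH^\top)}{\gamma^2\varepsilon}.
$$
The matrix $H^\top\Pi H$ lies between $0$ and $I$ and has trace at most $\operatorname{rank}\Pi$. Therefore
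$$
\operatorname{tr}(\Pi HK_{|R}H^\top)\le\lambda\operatorname{rank}\Pi+\operatorname{tr}(K_{|R}-\lambda I)_+.
$$
Add these bounds, take expectations, and use (4) and Lemma 4:
$$
x_Z(\pi-h)\le\varepsilon/\gamma^2+\lambda(\gamma+h)+Ce^{-c\lambda}.
$$
For small $\varepsilon_0$, we have $\varepsilon/\gamma^2\le\gamma$. Taking $\lambda$ to be a large multiple of $\log(1/h)$ yields
$$
x_Z(\pi-h)\le Ch\log(1/h)\qquad(\gamma\le h\le\pi/2). \tag{6}
$$

**Removing the side information.** We use the chain-rule argument behind the pinning lemma [Mon08]. Let $\mathcal I(p)=\mathbb E_R\,I(y_R;Z)$, where the information is computed for each fixed $R$. Differentiating this polynomial in $p$ gives
$$
\mathcal I'(p)=\sum_i\mathbb E_R\,I(y_i;Z\mid y_{R\setminus\{i\}}).
$$
Since $H$ is a contraction and $|y_i|\le1$, orthogonality and Pinsker's inequality imply
$$
0\le x(p)-x_Z(p)\le\mathbb E\big\|\mathbb E[y\mid R,y_R,Z]-\mathbb E[y\mid R,y_R]\big\|_n^2\le\frac2n\mathcal I'(p).
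$$
By (5), $\int_0^1(x-x_Z)\,dp\le2\gamma$. For $\sqrt\gamma\le h\le\pi/4$, monotonicity and (6) now give
$$
x(\pi-h)\le\frac1h\int_{\pi-2h}^{\pi-h}x(p)\,dp\le x_Z(\pi-2h)+\frac{2\gamma}h\le Ch\log(1/h).
$$

**From priors to a single learner.** The last bound holds for every finitely supported prior. By the minimax theorem, each finite subset of $\mathcal Y$ admits a learner that attains the bound throughout that subset, with values in $\{\|f\|_n\le1\}$.

The set of all maps from data to this ball is compact in the product topology. The risk at a fixed $y$ is a finite sum over $R$, so it is continuous in this topology. The finite intersection property gives one learner that attains the bound on all of $\mathcal Y$. No measurability in $y$ is needed or asserted for this learner. ∎

## 6 Discussion

The subsample in the consistency assumption of [SMDW23] cannot in general be replaced by the whole arm. If it is, the $n^{-1/4}$ requirement returns for every estimator, although the treatment probability is known. For bounded convex models with linear contractive targets, the replacement is valid.

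Two limitations suggest further questions.

First, the class in Theorem 1 is artificial, since its outcomes carry exponentially many digits. The digits serve only to defeat estimators that know the class. For a procedure that merely calls a black-box learner on subsets of the treated units, inequality (2) already applies, with outcomes $\psi(g)$ and predictions $\psi(W_R)$. We do not know whether a known class of binary outcomes can exhibit the same barrier.

Second, Theorem 2 is an existence result, and we do not claim that its triple logarithm is sharp. Finding the correct modulus, an efficient algorithm, and an extension to nonlinear targets all remain open.

## A Construction of the subspaces: proof of Lemma 1

**Complete randomization.** For $|R|<m$, let $U_R$ consist of all vectors that vanish on $R$. For $|R|=m$, let it be the span of $\mathbf 1_{R^c}$. For $|R|>m$, let it be $\{0\}$. Then (i) holds, $\dim U_S=1$, and $\|P_S\mathbf 1\|^2=n-m\ge qn$.

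**Bernoulli trials.** We use a random set system of the kind introduced by Talagrand [Tal96]. Put $k=\lceil\sqrt n\rceil$, and let $L\ge1$ be a constant. Draw $\lceil Lkq^{-k}\rceil$ independent tuples uniformly from $[n]^k$. Associate with each tuple its count vector in $\mathbb R^n$. Let $U_R$ be the span of the count vectors of the tuples that avoid $R$. Property (i) is immediate.

Let $u=n-|S|$, and let $N\ge\dim U_S$ be the number of tuples that avoid $S$. Given $S$, it is binomial with success probability $(u/n)^k$. Hoeffding's lemma and $k^2\le4n$ give
$$
\mathbb EN\le2Lk\,\mathbb E\exp\Big(\frac{k(u-qn)}{qn}\Big)\le2Lk\,e^{1/(2q^2)}. \tag{7}
$$

Fix $a>0$. With probability at least $1-1/(4a^2)$, we have $u\ge qn-a\sqrt n$. On this event, for large $n$, we have $\mathbb E[N\mid S]\ge Lke^{-2a/q}$. By Chebyshev's inequality, with conditional probability $1-o(1)$,
$$
Nk\ge\tfrac12Lne^{-2a/q}.
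$$

Now condition on $S$ and on which tuples avoid it. Their $Nk$ entries are independent and uniform on $S^c$. The sum $w\in U_S$ of their count vectors therefore satisfies, on the preceding events,
$$
\mathbb E\Big\|\frac u{Nk}w-\mathbf 1_{S^c}\Big\|^2\le\frac{u^2}{Nk}\le\frac{2ne^{2a/q}}L.
$$
Since $U_S$ is supported on $S^c$, we have $\|P_S\mathbf 1\|^2=u-\operatorname{dist}(\mathbf 1_{S^c},U_S)^2$. For large $n$, also $a\sqrt n\le\gamma qn/2$. Markov's inequality then gives
$$
\mathbb P\big(\|P_S\mathbf 1\|^2<(1-\gamma)qn\big)\le\frac1{4a^2}+o(1)+\frac{4e^{2a/q}}{\gamma qL}. \tag{8}
$$
Choose $a$ and then $L$ so that this is at most $\gamma/3$ for large $n$.

Both (7) and (8) average over the tuples. By Markov's inequality, some realization of the tuples satisfies both bounds, as averages over $S$ alone, with their right sides multiplied by three. This proves (ii) and (iii). ∎

## B Proofs of the lemmas for convex models

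### B.1 Proof of Lemma 3

We use the slicing theorem [KL25] in the following form. There is a universal $c_0>0$ such that every convex body in $\mathbb R^D$ whose uniform distribution has identity covariance has volume at least $c_0^D$. Its interpretation in terms of entropy is due to Bobkov and Madiman [BM11].

Write $\xi=\mathbb E\xi+AX$, where $X$ is centered and uniform on such a body, $D\le n$, and $\Sigma=AA^\top$. Observing $\xi_S$ is equivalent to observing the projection $X'$ of $X$ onto
$$
\mathcal V=\operatorname{span}\{A^\top e_i:i\in S\}.
$$
Let $X''$ be the projection of $X$ onto $\mathcal V^\perp$, and put $Q=\mathbb E\operatorname{cov}(X''\mid X')$. On $\mathcal V^\perp$ we have $0\preceq Q\preceq I$. Moreover,
$$
\Sigma_{|S}=AP_{\mathcal V^\perp}A^\top,\qquad\Gamma_S=AQA^\top.
$$

Write $\mathsf h$ for differential entropy. Gaussian laws maximize entropy for a given covariance, so
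$$
D\log c_0\le\mathsf h(X)=\mathsf h(X')+\mathsf h(X''\mid X')\le D\,\mathsf h(\zeta)+\tfrac12\log\det\nolimits_{\mathcal V^\perp}Q.
$$
Hence the eigenvalues of $Q$ on $\mathcal V^\perp$ satisfy $\sum_j\log(1/\lambda_j)\le C_0n$ for a universal $C_0$. Every term is nonnegative, so at most $\gamma n$ eigenvalues are below $e^{-C_0/\gamma}$. If $\Pi$ projects onto their eigenvectors, then
$$
P_{\mathcal V^\perp}\preceq e^{C_0/\gamma}Q+\Pi.
$$
Multiplying by $A$ and $A^\top$ proves the claim. ∎

### B.2 Proof of Lemma 4

Fix $s>0$. Let $\Pi$ project onto the span $\mathcal V$ of the eigenvectors of $K$ with eigenvalues above $s$. Since $\Pi\preceq K/s$, we have $\dim\mathcal V\le n/s$, and the vectors $z_i=\Pi e_i$ satisfy $s\|z_i\|^2\le1$. Define $G=\sum_{i\in R}z_iz_i^\top$ as an operator on $\mathcal V$.

For independent random symmetric matrices $Y_i$, Lemma 3.4 of [Tro12] states that
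$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).
$$
Take $Y_i=-s\,1\{i\in R\}z_iz_i^\top$. Convexity of the scalar exponential on $[-1,0]$ gives $\log\mathbb Ee^{Y_i}\preceq-(1-e^{-1})ps\,z_iz_i^\top$. Thus
$$
\mathbb E\operatorname{tr}e^{-sG}\le\frac ns\,e^{-(1-1/e)ps}.
$$
The number $N_s$ of eigenvalues of $G$ below $p/2$ therefore satisfies $\mathbb EN_s\le(n/s)e^{-ps/8}$.

Consider the vectors $w$ that are orthogonal to the corresponding eigenvectors. They form a subspace of codimension $N_s$. For such a $w$, set $a_i=1\{i\in R\}\,z_i^\top G^+\Pi w$, where $G^+$ is the pseudo-inverse. Then $a$ is supported on $R$, $\Pi a=\Pi w$, and $\|a\|^2\le2\|w\|^2/p$. Hence
$$
w^\top K_{|R}w\le(w-a)^\top K(w-a)\le s\|w-a\|^2\le\frac{6s}p\|w\|^2.
$$
So $K_{|R}$ has at most $N_s$ eigenvalues above $6s/p$. Substituting $t=6s/p$ and integrating gives
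$$
\mathbb E\operatorname{tr}(K_{|R}-\lambda I)_+\le\int_\lambda^\infty\frac{6n}{pt}\,e^{-p^2t/48}\,dt\le Cne^{-c\lambda}.\qquad∎
$$

## C Proofs for Section 4

**Corollary 1.** For Bernoulli trials, part (a) follows from Proposition 1. Under complete randomization, Cauchy–Schwarz gives $|\hat\tau(\hat f_S)-\hat\tau_{\rm or}|\le C\|\hat f_S-f^*\|_n$, which suffices.

For part (b), apply Theorem 1 with $\eta=1/10$ and $t=1/2$, noting that $\mathbb P(|\zeta|\ge1/2)>0.6$. Then multiply the class and the learner's predictions by $\min\{1,a_n\varepsilon_n/\sqrt C\}$, where $C$ is the constant in that theorem. ∎

**The example in Section 4.2.** Vaaler's theorem [Vaa79] states that every $D$-dimensional central section of $[-1,1]^n$ has volume at least $2^D$. A uniform point $\xi\in\mathcal Y$ thus has nonnegative entropy in orthonormal coordinates.

With probability tending to one, a Bernoulli($p$) sample reveals an orthogonal projection $\xi'$ whose complement $\xi''$ has dimension $D''\ge(\pi-p)n/2$. Since $\|\xi'\|^2\le n$, the Gaussian entropy bound gives $\mathsf h(\xi')\le Cn$. Hence $\mathsf h(\xi''\mid\xi')\ge-Cn$. Applying the same bound to the residual gives
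$$
\mathbb E\|\xi''-\mathbb E[\xi''\mid\xi']\|^2\ge D''e^{-C'n/D''}\ge c'n,
$$
where $c'>0$ depends only on $\pi-p$. The Bayes risk in $\|\cdot\|_n^2$ is therefore bounded away from zero. ∎
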